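# CONTINUATION OF CONCAVE OPERATORS BEYOND THE POSITIVE CONE

Claude

*Autonomous unpublished manuscript*

We ask when every Lipschitz concave operator from the positive cone of a Banach lattice $X$ to a finite-dimensional ordered space has a concave extension, continuous or not, to an intrinsically open set. For simplicial ordering cones the answer is always affirmative. For any other ordering cone, Sections 2 and 3 give sufficient conditions and a necessary condition on $X$. Section 4 shows that they coincide for rearrangement invariant spaces, where exactly $L^1$, $L^\infty$ and $L^1+L^\infty$ qualify, and for lattices of nontrivial convexity or concavity.

## 0. INTRODUCTION

Tran Quoc Chien [1] develops duality and optimality conditions for the program
$$F(x)\to\max,\qquad x\in D\ \ \&\ \ G(x)\geqq 0$$
under the standing hypothesis that the concave operators $F$ and $G$ are defined on an intrinsically open set $D'\supset D$. In applications $D$ is often the positive cone of a function space, the data are given only on $D$, and the core of $D$ may be empty. Can the hypothesis then be arranged by extending the data?

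The hypothesis asks for very little. The set $D'$ may be arbitrarily small, and the extension need not be continuous. Moreover, if $F$ is Lipschitz, each scalarization of $F$ by a nonnegative functional extends to the whole space (Cobzaş, Mustăţa [2]).

Earlier work on vector-valued extension follows two lines. The first concerns linear operators with a prescribed majorant, where the extension property forces a lattice order on the range (Bonnice, Silverman [3]). The second concerns delta-convex mappings. Veselý and Zajíček [4] extend Lipschitz mappings with a Lipschitz control function and finite-dimensional range from arbitrary convex sets, but their extension need not be concave for a given cone. For preferences, extension beyond the positive cone was studied by Richard and Zame [5]. We know of no earlier treatment of the question above.

Let the range be finite-dimensional with a non-simplicial ordering cone. We prove that all Lipschitz concave operators on $X_+$ can be extended

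- for a rearrangement invariant space $X$ over $(0,1)$, $(0,\infty)$ or $\mathbb N$, if and only if $X$ is $L^1$, $L^\infty$ or $L^1+L^\infty$;
- for a $q$-concave Banach lattice, $q<\infty$, if and only if $X$ is an AL-space;
- for a $p$-convex Banach lattice, $p>1$, if and only if $X$ is an AM-space.

Spaces are identified here up to equivalent lattice norms. For instance, there are four Lipschitz concave functions on the positive cone of $\ell^2$ with $f_1+f_2=f_3+f_4$ such that no concave extensions to an intrinsically open set satisfy this identity. On the positive cones of $\ell^1$ and $\ell^\infty$ this cannot happen.

The main step is Theorem 3.1. It shows that extendability forces an inequality for suprema of independent random vectors in $X$.

## 1. NOTATIONS AND PRELIMINARIES

Throughout, $Y$ is a finite-dimensional real space ordered by a closed pointed convex cone $Y_+$ with nonempty core. We fix $e\in\operatorname{cor}(Y_+)$ and put $\|y\|=\min\{t\mid -te\leqq y\leqq te\}$. The cone is *simplicial* if it is generated by a basis. A vector $a\in Y_+$ is *extremal* if $0\leqq y\leqq a$ implies $y\in\mathbb Ra$. We allow $a=0$.

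$X$ is a real Banach lattice. It is an *AL-space* if its norm is additive on $X_+$, and an *AM-space* if $\|x\vee y\|=\max(\|x\|,\|y\|)$ on $X_+$. For $p$-convexity and $q$-concavity see [6]. Rearrangement invariant spaces are understood as in [7], so they have the Fatou property.

A convex set is *intrinsically open* if it equals its core relative to its affine hull. Since $X=X_+-X_+$, such a set containing $X_+$ has $0$ in its core.

The pair $(X,Y)$ has the *continuation property* if every Lipschitz concave operator $F:X_+\to Y$ has a concave extension to an intrinsically open convex set containing $X_+$. This property is not affected by passing to an equivalent lattice norm.

In the proofs we change signs and work with convex operators. A *sublinear* operator is convex and positively homogeneous. A convex operator $\Phi$ has, at each core point $x$ of its domain, a sublinear directional derivative $\Phi'(x;\cdot)$. This follows by composing with nonnegative functionals, which span $Y^*$ and determine the order. The derivative inherits any Lipschitz constant of $\Phi$.

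We recall two known results.

**Theorem 1.1.** (Sion [8].) Let $A$, $B$ be convex subsets of topological vector spaces, with $A$ compact. If $f(a,b)$ is concave and upper semicontinuous in $a$, and convex and lower semicontinuous in $b$, then $\max_A\inf_Bf=\inf_B\max_Af$.

**Theorem 1.2.** (See [9], [10].) An infinite-dimensional Banach lattice contains an infinite sequence of nonzero, positive, pairwise disjoint vectors. If $I$ is an ideal and $v\in X_+^*$, then
$$v_I(x)=\sup\{v(y)\mid y\in I,\ 0\leqq y\leqq x\},\qquad x\in X_+,$$
defines a linear functional with $0\leqq v_I\leqq v$. It agrees with $v$ on $I$ and vanishes on all vectors disjoint from $I$.

In particular, a disjoint sequence as above has positive biorthogonal functionals.

The first lemma adapts the classical proof that positive functionals are continuous.

**Lemma 1.1.** Let $F:X_+\to Y$ be Lipschitz and sublinear. Suppose that a convex operator $\tilde F$, defined on a convex set $D'$ with $0\in\operatorname{cor}(D')$, agrees with $F$ on $D'\cap X_+$. Then $F$ has a Lipschitz sublinear extension to $X$.

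Proof. The operator $\Phi=\tilde F'(0;\cdot)$ is a sublinear extension of $F$. Let $\eta\in Y_+^*$. Suppose that there are $y_n\in X_+$ with $\|y_n\|\le1$ and $\eta\Phi(-y_n)\ge4^n$. For $y=\sum2^{-n}y_n$ we obtain
$$2^n\le\eta\Phi(-2^{-n}y_n)\le\eta\Phi(-y)+\eta F(y-2^{-n}y_n).$$
The right side is bounded, a contradiction. Hence $\eta\Phi(x)\le\eta F(x^+)+\eta\Phi(-x^-)\le C\|x\|$, and the sublinear function $\eta\Phi$ is Lipschitz. □

**Lemma 1.2.** Let $\Phi:X\to Y$ be Lipschitz and convex, and let $a$ be extremal. Suppose that
$$\Phi(x_0+th)=\Phi(x_0)+tb+t^+a$$
for $t$ in an open interval containing $t_1<0<t_2$. Then
$$\Phi'(x_0+t_2h;w)-\Phi'(x_0+t_1h;w)\in\mathbb Ra\qquad\forall w\in X.$$

Proof. Subtracting a linear operator, we may assume $b=0$. For $\eta\in Y_+^*$ let $K$ be the subdifferential of $\eta\Phi$ at $x_0$. Every $\xi\in K$ satisfies $0\le\xi(h)\le\eta(a)$. The subdifferentials at $x_0+t_1h$ and $x_0+t_2h$ are the faces of $K$ on which $\xi(h)=0$ and $\xi(h)=\eta(a)$, respectively.

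Put $\gamma(t)=\Phi'(x_0;w+th)$, so that $\eta\gamma(t)=\max_{\xi\in K}(\xi(w)+t\xi(h))$. Since $K$ is weak* compact,
$$\lim_{t\to-\infty}\gamma(t)=\Phi'(x_0+t_1h;w),\qquad\lim_{t\to\infty}(\gamma(t)-ta)=\Phi'(x_0+t_2h;w).$$
For $t<t'$ we have $0\leqq\gamma(t')-\gamma(t)\leqq(t'-t)a$. By extremality, all increments of $\gamma$ lie in $\mathbb Ra$. □

Let $\mathcal Q$ be the space of real polynomials of degree at most two. The reduction to dimension three in the next proof is that of Aubrun, Lami and Palazuelos [11].

**Lemma 1.3.** Let $Y_+$ be polyhedral and not simplicial. There are distinct reals $t_1=0,t_2,t_3,t_4$ and linear maps $\iota:\mathcal Q\to Y$, $\pi:Y\to\mathcal Q$ with $\pi\iota=\mathrm{id}$ such that

(i) $\iota q\in Y_+$ whenever $q\ge0$ on $\mathbb R$;

(ii) $(\pi y)(t_r)\ge0$ for all $y\in Y_+$ and $r=1,\dots,4$.

Proof. Each facet $Y_+\cap\ker\eta$, $\eta\in Y_+^*$, is the image of $Y_+$ under a linear projection. Indeed, take $y\mapsto y-\eta(y)(y'-My'')$, where $\eta(y')=1$, $y''$ is relatively interior to the facet, and $M$ is large.

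A polytope of dimension at least three which is both simple and simplicial is a simplex. So if $\dim Y\ge4$, either $Y_+$ or $Y_+^*$ has a non-simplicial facet. The corresponding projection, or its adjoint, maps $Y_+$ onto a non-simplicial subcone of dimension one less. By induction we may assume $\dim Y=3$.

Choose coordinates $(y_0,y_1,y_2)$ in $Y^*$ so that four consecutive extreme rays of $Y_+^*$ are generated by $(1,1,1)$, $(1,1,-1)$, $(1,-1,-1)$, $(1,-1,1)$. The other extreme rays satisfy $|y_1|<y_0$. For small $\varepsilon>0$ the cone
$$y_0\ge\big((1-\varepsilon)y_1^2+\varepsilon y_2^2\big)^{1/2}$$
therefore contains $Y_+^*$ and has the four rays on its boundary. It is isomorphic to the dual of the cone of nonnegative polynomials in $\mathcal Q$, whose boundary rays are the evaluations at points of $\mathbb R\cup\{\infty\}$. A projective change of the variable makes the four points finite and the first one zero. □

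## 2. SUFFICIENT CONDITIONS

**Theorem 2.1.** Every Lipschitz concave operator $X_+\to Y$ has a Lipschitz concave extension to $X$ in each of the following cases:

(a) $Y_+$ is simplicial;

(b) $X$ is an AL-space;

(c) $X$ is an AM-space;

(d) $X=(L^1+L^\infty)(0,\infty)$.

Proof. Let $F$ be convex and 1-Lipschitz. In case (a), extend each coordinate $f$ of $F$ by $\inf_{y\in X_+}(f(y)+L\|x-y\|)$ with $L$ large, as in [2].

In the other cases we use the composition principle for delta-convex mappings (see [4]). Let $r$ take values in $X_+$, let $\psi$ be real-valued, and let $x=\lambda x_1+(1-\lambda)x_2$ with $0\le\lambda\le1$. If
$$\|\lambda r(x_1)+(1-\lambda)r(x_2)-r(x)\|\le\lambda\psi(x_1)+(1-\lambda)\psi(x_2)-\psi(x),\tag{2.1}$$
then $F\circ r+\psi e$ satisfies the convexity inequality at these points.

(b) Take $r(x)=x^+$ and $\psi(x)=\|x^-\|$. Since $x^+=x+x^-$ and the norm is additive, (2.1) is an equality.

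(c) The positive part $U$ of the unit ball is directed upwards. For $u\in U$ put $r_u(x)=x+\|x^-\|u$ and $\psi(x)=\|x^-\|$. For any given $x_1,x_2,\lambda$ and all sufficiently large $u$, the three values of $r_u$ are positive and (2.1) holds. Take the limit of $F\circ r_u+\psi e$ along an ultrafilter containing the tails of $U$. It exists because $\dim Y<\infty$.

(d) Use the norm $\|x\|=\sup_{|A|=1}\int_A|x|$. On the convex set $\{(x,t)\mid t\ge\|x^-\|\}$ put
$$r(x,t)=(x+t\mathbf 1)^+,\qquad g(x,t)=\int(x+t\mathbf 1)^-.$$
The set $\{x^->t\}$ has measure at most one. Thus $g\le\|x^-\|$, and $g+t$ is nondecreasing in $t$. As in (b), the pair $r,g$ satisfies (2.1), because $\|\cdot\|\le\|\cdot\|_1$. Also $r$ is 1-Lipschitz in $t$. Consequently $F\circ r+(g+2t)e$ is jointly convex and nondecreasing in $t$. Substituting the convex function $t=\|x^-\|$ gives a convex extension of $F$.

The extensions in (b)–(d) satisfy $\tilde F(x)\leqq F(0)+5\|x\|e$. A convex operator on $X$ with such a bound is Lipschitz. □

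## 3. A NECESSARY CONDITION

For $u_1,\dots,u_n\in X_+$ let $u^{(1)},u^{(2)},\dots$ be independent uniform draws from this list. We consider the following condition on $X$.

**(M)** There is a constant $C$ such that, for all $n,k\in\mathbb N$ and $u_1,\dots,u_n\in X_+$,
$$\inf_{z\in X_+}\Big\{\|z\|+\frac kn\sum_{\alpha=1}^n\|(u_\alpha-z)^+\|\Big\}\le C\,\mathbb E\|u^{(1)}\vee\dots\vee u^{(k)}\|.$$

The reverse inequality always holds with constant one. For $X=\mathbb R$ the left side is the bound of Lai and Robbins [12] for an expected maximum. A related comparison occurs in stochastic set covering [13].

**Lemma 3.1.** Let $X$ be infinite-dimensional and violate (M). Then there are sublinear functions $h_j$ on $X$, functionals $p_j\in X_+^*$ $(j\in\mathbb N)$, and vectors $d_1,d_2,d_3\in X_+$ with positive biorthogonal functionals $\xi_1,\xi_2,\xi_3$, having the following properties.

(a) $0\le h_j\le p_j$ on $X_+$ and $\|p_j\|\le4^{-j}$. Both $h_j$ and $p_j$ are invariant under translation by $\operatorname{span}\{d_1,d_2,d_3\}$.

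(b) $\sum_j|h_j(x)-h_j(x')|\le2\|x-x'\|$ for $x,x'\in X_+$.

(c) Let $Y'$ be any finite-dimensional ordered space as in Section 1 and $\eta$ a nonnegative functional on it. Let $(a_j)$ be a bounded sequence of distinct extremal vectors with $\eta(a_j)=1$. Then $\sum_jh_ja_j:X_+\to Y'$ has no Lipschitz sublinear extension to $X$.

Proof. *Step 1. Dual form of the violation.* For each $\nu\in\mathbb N$ choose $k$ and $u_1,\dots,u_n$ such that the expectation in (M) equals one and the left side exceeds $2\cdot4^\nu$. Repeating the list, we may assume that $m=n/k$ is an integer.

Write $\|(u_\alpha-z)^+\|$ as the maximum of $v(u_\alpha-z)$ over the positive part of the dual unit ball, and apply Theorem 1.1. We obtain $v_1,\dots,v_n\in X_+^*$ with
$$\|v_\alpha\|\le1,\qquad\Big\|\sum_\alpha v_\alpha\Big\|\le m,\qquad\frac kn\sum_\alpha v_\alpha(u_\alpha)\ge4^\nu,\tag{3.1}$$
where the last expression is in fact at least $2\cdot4^\nu$.

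Take an infinite disjoint sequence as in Theorem 1.2, and let $I$ be the ideal generated by its even terms. The functionals $(v_\alpha)_I$ vanish on the odd terms, and the functionals $v_\alpha-(v_\alpha)_I$ vanish on the even terms. One of these two families satisfies (3.1), and the same choice works for infinitely many $\nu$.

After renumbering, we have data satisfying (3.1) at every *level* $\nu$, and an infinite disjoint sequence annihilated by all $v_\alpha$ of all levels. We call its terms *free vectors* and their positive biorthogonal functionals *free coordinates*. Reserve three free vectors as $d_1,d_2,d_3$, and a fourth as $d_0$.

*Step 2. Construction.* At level $\nu$ use the index set
$$J_\nu=\{(b,i,l,\alpha)\mid 1\le b,i\le k,\ 1\le l\le m,\ 1\le\alpha\le n\}.$$
A *row* is obtained by fixing $(b,\alpha)$, and a *column* by fixing $(b,i,l)$. Two indices are *linked* if they lie in a common row or column. A set is *admissible* if it is contained in one row or one column. Every set of pairwise linked indices is admissible. Identify the disjoint union of the sets $J_\nu$ with $\mathbb N$.

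Let $p_j$ $(j\in J_\nu)$ and $s_{b,i}$ $(b,i\le k)$ be positive multiples of unreserved free coordinates, no coordinate being used twice at any level or across levels. Let $\omega_\nu$ be a positive multiple of the coordinate of $d_0$. For $j=(b,i,l,\alpha)$ define
$$\theta_j=p_j-\omega_\nu-\sum_{\substack{j'\in J_\nu\\ j'\text{ not linked to }j}}p_{j'},\qquad f_j=-\frac1m\min\Big\{s_{b,i},\ v_\alpha+\sum_{i'\ne i}s_{b,i'}\Big\},$$
$$h_j=2^{-\nu}(\theta_j+f_j)^+.$$
Choose the multiples so small that $\|p_j\|\le4^{-j}$ and
$$\sum_{j\in J_\nu}\Big(\|\theta_j\|+\sum_{b,i}\|s_{b,i}\|\Big)\le1.\tag{3.2}$$
The functions $h_j$ are sublinear. Since $f_j\le0$ on $X_+$, property (a) holds.

*Step 3. Proof of (b).* If $x\in X_+$ and $h_j(x)>0$, then $p_j(x)>p_{j'}(x)$ for all $j'\in J_\nu$ not linked to $j$. Hence the indices of level $\nu$ with $h_j(x)>0$ are pairwise linked, and so form an admissible set.

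Along a segment in $X_+$ with direction $w$, the functions of level $\nu$ are piecewise affine. Consider the sum of the absolute values of their slopes, without the factor $2^{-\nu}$. The free coordinates contribute at most $\|w\|$, by (3.2). An index $j$ with $h_j>0$ contributes a further amount of at most $v_\alpha(|w|)/m$, and does so only when
$$v_\alpha+\sum_{i'\ne i}s_{b,i'}<s_{b,i}.$$
In a row this inequality holds for at most one $i$, hence for at most $m$ indices. In a column each $\alpha$ occurs once. In both cases (3.1) bounds the further contributions by $\|w\|$. Summation over $\nu$ proves (b).

*Step 4. Additivity of the derivatives of an extension.* Suppose that $\Phi$ is a Lipschitz sublinear extension of $\sum h_ja_j$. Let $L_0$ be the Lipschitz constant of $\eta\Phi$, and fix $\nu$.

Let $g_0$ and $g_j$ $(j\in J_\nu)$ be the multiples of the corresponding free vectors with $\omega_\nu(g_0)=p_j(g_j)=1$. Put $\varepsilon=1/(2|J_\nu|)$. For admissible $S\subset J_\nu$, including $S=\emptyset$, define
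$$x_S=g_0+\varepsilon\sum_{j\in J_\nu}g_j+2\sum_{j\in S}g_j,\qquad\phi_S=\Phi'(x_S;\cdot).$$

Let $j\in S$. The segment $x_{S\setminus\{j\}}+tg_j$, $-\varepsilon<t<2+\varepsilon$, lies in $X_+$, and all $f_{j'}$ vanish on it. On this segment:

- $\theta_{j'}>0$ for $j'\in S\setminus\{j\}$;
- $\theta_{j'}<0$ for $j'\notin S$, including the indices of other levels;
- $\theta_j$ changes sign between $t=0$ and $t=2$.

Lemma 1.2 gives
$$\phi_S(w)-\phi_{S\setminus\{j\}}(w)\in\mathbb Ra_j\qquad\forall w\in X.$$
It follows by induction on $|S|$ that
$$\phi_S=\phi_\emptyset+\sum_{j\in S}(\phi_{\{j\}}-\phi_\emptyset).\tag{3.3}$$
Indeed, for $|S|\ge2$ the difference of the two sides takes values in $\mathbb Ra_j$ for every $j\in S$, and two distinct such lines meet only at zero.

All $v_\alpha$ and $s_{b,i}$ vanish at $x_S$. Hence
$$\phi_S(w)=2^{-\nu}\sum_{j\in S}\big(\theta_j(w)+f_j(w)\big)a_j\qquad\forall w\in X_+.$$
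The other levels contribute nothing here, by dominated convergence: for their indices $h_j(x_S+tw)/t$ is at most $p_j(w)$ and vanishes for small $t>0$.

Now put
$$\psi=2^\nu\eta\phi_\emptyset,\qquad T_j=2^\nu\eta(\phi_{\{j\}}-\phi_\emptyset)-\theta_j,\qquad L=2^\nu L_0+1.$$
By (3.2) and (3.3), for every admissible $S$,
$$\psi+\sum_{j\in S}T_j\ \text{ is sublinear and $L$-Lipschitz on $X$, and equals }\sum_{j\in S}f_j\text{ on }X_+.\tag{3.4}$$
In particular $\psi$ vanishes on $X_+$, and so $\psi(x+y)\le\psi(x)$ for $y\in X_+$.

*Step 5. The contradiction.* Write $T_{b,i,\alpha}=\sum_lT_{(b,i,l,\alpha)}$. Applying (3.4) to rows and to columns, we see that
$$\sum_iT_{b,i,\alpha}\ \text{ is $2L$-Lipschitz},\qquad\sum_\alpha T_{b,i,\alpha}\ \text{ is $2Lm$-Lipschitz}.\tag{3.5}$$
Let $\sigma_{b,i}$ be the multiple of the corresponding free vector with $s_{b,i}(\sigma_{b,i})=\max_\alpha\|u_\alpha\|$. Put $y_b=\sum_{c>b}\sum_i\sigma_{c,i}$ for $0\le b\le k$. By (3.4),
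$$T_{b,i,\alpha}(y_b)=T_{b,i,\alpha}(y_b+\sigma_{b,i})=0.\tag{3.6}$$

Fix $b\ge1$ and $x\in X_+$, and let $w_\alpha=(u_\alpha-x)^+$. The function $\psi+T_{b,i,\alpha}$ is sublinear, and its value at the positive vector $\sigma_{b,i}+w_\alpha$ is at most $-v_\alpha(w_\alpha)$. Since $x+w_\alpha=x\vee u_\alpha$, subadditivity gives
$$(\psi+T_{b,i,\alpha})(y_b-x\vee u_\alpha)\ge(\psi+T_{b,i,\alpha})(y_b+\sigma_{b,i}-x)+v_\alpha(w_\alpha).$$

Average this inequality over $i$ and $\alpha$. By (3.5) and (3.6), the $T$-terms on the left average to at most $\frac{2L}{kn}\sum_\alpha\|x\vee u_\alpha\|$, and those on the right to at least $-\frac{2L}k\|x\|$. By (3.1), the average of $v_\alpha(w_\alpha)$ is at least $(4^\nu-\|x\|)/k$. Finally, $\psi(y_b+\sigma_{b,i}-x)\ge\psi(y_{b-1}-x)$. Therefore
$$\frac1n\sum_\alpha\psi(y_b-x\vee u_\alpha)\ge\psi(y_{b-1}-x)+\frac1k\Big(4^\nu-(2L+1)\|x\|-\frac{2L}n\sum_\alpha\|x\vee u_\alpha\|\Big).$$

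Let $x_0=0$ and $x_b=u^{(1)}\vee\dots\vee u^{(b)}$, so that $\mathbb E\|x_b\|\le1$ for $b\le k$. Substitute $x=x_{b-1}$, take expectations, and sum over $b=1,\dots,k$. Since $\psi(y_0)=0$ and $y_k=0$, we obtain
$$L\ge\mathbb E\,\psi(-x_k)\ge4^\nu-4L-1.$$
As $L=2^\nu L_0+1$, this is false for large $\nu$. Property (c) is proved. □

**Theorem 3.1.** (Non-continuation Principle.) Suppose that $Y_+$ is not simplicial and that $X$ is infinite-dimensional and violates (M). Then there is a Lipschitz, positively homogeneous, concave operator $F:X_+\to Y$ with the following property: no concave operator on a convex set $D'$ with $0\in\operatorname{cor}(D')$ agrees with $F$ on $D'\cap X_+$.

Proof. By Lemma 1.1 it suffices to find a Lipschitz sublinear operator on $X_+$ with no Lipschitz sublinear extension to $X$. Take the objects of Lemma 3.1.

If $Y_+$ is not polyhedral, a compact base $Y_+\cap\{\eta=1\}$ has infinitely many extreme points. Choose distinct ones $a_j$. Then $\sum h_ja_j$ is the required operator.

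Let $Y_+$ be polyhedral, and take $\iota,\pi,t_r$ from Lemma 1.3. We shall recover the previous situation in the derivatives of an extension. Choose distinct $c_j\in(\frac12,\frac34)$ and put
$$\lambda_j=(c_j-\tfrac14)^{-2},\qquad\tau=\xi_1+\xi_2+\xi_3+2\sum_j2^jp_j.$$
Define $H:X_+\to\mathcal Q$ by
$$H(x)(t)=\sum_j\lambda_j2^{-j}\,\frac{\big(\xi_1(x)+t\xi_2(x)-c_j\tau(x)\big)^2}{\tau(x)-2^jh_j(x)},$$
with $H(x)=0$ when $\tau(x)=0$.

The denominators are concave and at least $\tau(x)/2$. The function $(a,b)\mapsto a^2/b$, $b>0$, is sublinear and nonincreasing in $b$. So $H(\cdot)(t)$ is sublinear for every real $t$, and $\iota H$ is a sublinear operator. For $|t|\le1$ all pairs $(a,b)$ that occur lie in the cone $|a|\le4b$, on which $a^2/b$ is Lipschitz. By Lemma 3.1(b), $H$ is Lipschitz.

Suppose that $\Phi$ is a Lipschitz sublinear extension of $\iota H$. The functions $\Phi_r(x)=(\pi\Phi(x))(t_r)$ are then Lipschitz and sublinear. Being four values of a polynomial of degree at most two, they satisfy a relation $\sum_r\kappa_r\Phi_r=0$ with all $\kappa_r\ne0$.

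For $s,s'>0$ with $s+s'<1$ put $z=sd_1+s'd_2+(1-s-s')d_3$. Then $\tau(z)=1$ and
$$\Phi_r(z)=\sum_j\lambda_j2^{-j}(s+t_rs'-c_j)^2.$$
Thus $\Phi_r$ is constant on the open segments on which $s+t_rs'$ is constant. By Lemma 1.2 with $a=0$, we may write $\Phi_r'(z;x)=\varphi_r(x,s+t_rs')$, and
$$\sum_{r=1}^4\kappa_r\varphi_r(x,s+t_rs')=0.$$

Fix $x$. As in the usual proof of the Darmois–Skitovich theorem, take successive differences in $(s,s')$ with the steps $(\delta,-\delta/t_r)$, $r=2,3,4$. They remove the last three terms. Hence the third differences of $\varphi_1(x,\cdot)$ vanish on $[\frac14,\frac34]$ for all small $\delta$.

This function is bounded, so it is a polynomial of degree at most two on that interval. Indeed, it agrees with such a polynomial on every arithmetic progression of small step, and the coefficients are uniformly bounded. It is therefore continuous, and it agrees with a single polynomial at all rational points.

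Let $Y'$ be $\mathcal Q$ ordered pointwise on $[\frac14,\frac34]$. We have shown that $x\mapsto\varphi_1(x,\cdot)$ is a Lipschitz sublinear operator $X\to Y'$. For $x\in X_+$, differentiation of $H$ at $z$, using Lemma 3.1(a), gives
$$\varphi_1(x,s)=\sum_jh_j(x)\,\lambda_j(s-c_j)^2+\Lambda(x)(s),$$
where $\Lambda:X\to Y'$ is the bounded linear operator
$$\Lambda(x)(s)=\sum_j\lambda_j2^{-j}\big[2(s-c_j)(\xi_1(x)-c_j\tau(x))-(s-c_j)^2\tau(x)\big].$$
The polynomials $a_j=\lambda_j(s-c_j)^2$ form a bounded sequence and take the value one at $s=\frac14$. They are distinct, and they are extremal in $Y'$ because each has an interior double zero. Subtracting $\Lambda$, we contradict Lemma 3.1(c). □

## 4. CLASSIFICATION

**Theorem 4.1.** Let $Y_+$ be non-simplicial, and let $X$ be a rearrangement invariant space over $(0,1)$, $(0,\infty)$ or $\mathbb N$. Then $(X,Y)$ has the continuation property if and only if $X$ is $L^1$, $L^\infty$ or $L^1+L^\infty$, up to an equivalent norm.

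Proof. Over $(0,1)$ and $\mathbb N$ the third space coincides with one of the first two. Sufficiency therefore follows from Theorem 2.1.

Conversely, the continuation property implies (M), by Theorem 3.1. Let $\varphi(t)$ be the norm of the indicator of a set of measure $t$. We use the following facts from [7, Chapter II]: $\varphi$ is nondecreasing, $\varphi(t)/t$ is nonincreasing, and
$$\frac{\varphi(|A|)}{|A|}\int_A|x|\le\|x\|.\tag{4.1}$$

Apply (M) to the indicators of $n\ge k$ disjoint sets of measure $a$. The expectation is at most $\varphi(ka)$. Given $z\geqq0$, let $\theta$ be the mean of $z\wedge1$ over the union of the sets. By (4.1), the expression in braces in (M) is at least $\theta\varphi(na)+(1-\theta)k\varphi(a)$. Hence
$$\min\{k\varphi(a),\varphi(na)\}\le C\varphi(ka).\tag{4.2}$$

Put $c_0=\sup\varphi(t)/t$ and $c_\infty=\sup\varphi(t)$, allowing infinite values. For every positive finite measure $t$ of a set, (4.2) yields
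$$\min\{c_0t,c_\infty\}\le2C\varphi(t).\tag{4.3}$$
Over $\mathbb N$, take $a=1$, $k=t$ and let $n\to\infty$. Over $(0,\infty)$, take $a=t/k$ and let first $n$ and then $k$ tend to infinity. Over $(0,1)$, take $a=t/k$ and $n=\lfloor1/a\rfloor$, so that $\varphi(na)\ge c_\infty/2$, and let $k\to\infty$.

The triangle inequality and the Fatou property give $\|x\|\le c_0\|x\|_1$ and $\|x\|\le c_\infty\|x\|_\infty$, whenever the constants are finite. From (4.1) and (4.3),
$$\min\{c_0,c_\infty/|A|\}\int_A|x|\le2C\|x\|.$$
If $c_\infty=\infty$, then $c_0<\infty$ and $X=L^1$. If $c_0=\infty$, then $c_\infty<\infty$ and $X=L^\infty$. If both are finite, the two upper bounds and the case $|A|=1$ give $X=L^1+L^\infty$. □

**Theorem 4.2.** Let $Y_+$ be non-simplicial.

(a) If $X$ is $q$-concave for some $q<\infty$, then $(X,Y)$ has the continuation property if and only if $X$ is an AL-space under an equivalent lattice norm.

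(b) If $X$ is $p$-convex for some $p>1$, then $(X,Y)$ has the continuation property if and only if $X$ is an AM-space under an equivalent lattice norm.

Proof. Sufficiency is contained in Theorem 2.1. A finite-dimensional lattice has equivalent norms of both kinds. For necessity we may thus assume (M), by Theorem 3.1. Let $M$ be the concavity or convexity constant.

(a) Choose an integer $r$ with $CMr^{-1/q}\le\frac14$. Let $u_1,\dots,u_n\in X_+$ be disjoint, with sum $u\ne0$. Adding zeros, we may assume $n=kr$.

The expectation in (M) is at most the average norm of a sum over a $k$-element subset. In any partition of the indices into $r$ such subsets, the average of these norms is at most $Mr^{-1/q}\|u\|$, by $q$-concavity. Averaging over partitions and using (M), we find $z\geqq0$ with
$$\|z\|+\frac1r\sum_\alpha\|(u_\alpha-z)^+\|\le\tfrac12\|u\|.$$
The vectors $u_\alpha\wedge z$ are disjoint, and their sum has norm at most $\frac12\|u\|$. Repeating the argument with them, and so on, we obtain
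$$\sum_\alpha\|u_\alpha\|\le r\Big\|\sum_\alpha u_\alpha\Big\|.\tag{4.4}$$

A $q$-concave lattice is Dedekind complete [6]. By Freudenthal's spectral theorem [10], any $u_1,\dots,u_n\in X_+$ can be approximated by nonnegative combinations of one finite disjoint family. So (4.4) holds without disjointness. The supremum of $\sum\|u_\alpha\|$ over positive decompositions $|x|=\sum u_\alpha$ is now an equivalent lattice norm. It is additive on $X_+$ by the Riesz decomposition property.

(b) Let $u_1,\dots,u_n\in X_+$ have norms at most one. By $p$-convexity, the expectation in (M) is at most $Mk^{1/p}$. Fix $k$ so large that $A=CMk^{1/p}+1\le k/4$.

Applying (M) to lists with repetitions, we get
$$\inf_{z\geqq0,\ \|z\|\le A}\ \sum_\alpha\mu_\alpha\|(u_\alpha-z)^+\|\le\tfrac14$$
for every rational probability vector $\mu$, and hence for every probability vector. By Theorem 1.1 there is a single $z\geqq0$ with $\|z\|\le A$ and $\|(u_\alpha-z)^+\|\le\frac12$ for all $\alpha$.

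Repeating the argument with $2(u_\alpha-z)^+$, and so on, gives $\|u_1\vee\dots\vee u_n\|\le2A$. Therefore
$$\inf\Big\{\max_\alpha\|u_\alpha\|\ \Big|\ u_\alpha\in X_+,\ |x|\leqq u_1\vee\dots\vee u_n\Big\}$$
is an equivalent AM-norm. □

**Remark 4.1.** In Theorems 4.1 and 4.2 there is no intermediate behaviour. Either every Lipschitz concave operator on $X_+$ has a Lipschitz concave extension to all of $X$, or some such operator cannot be continued even algebraically around the origin. The answer is the same for all non-simplicial cones.

**Remark 4.2.** The hypothesis of [1] cannot always be arranged for Lipschitz data on $L^p_+$ or $\ell^p_+$ when $1<p<\infty$ and $Y_+$ is non-simplicial. The example in the Introduction corresponds to $Y=\{y\in\mathbb R^4\mid y_1+y_2=y_3+y_4\}$ with the coordinatewise order. The obstruction lies in the order of $Y$, since every scalarization $\eta\circ F$, $\eta\in Y_+^*$, does extend.

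**Remark 4.3.** For non-simplicial $Y_+$, the space $L^1+L^\infty$ over $(0,\infty)$ has the continuation property, while its associate space $L^1\cap L^\infty$ does not. Similarly, $\ell^1(\ell^\infty)$ has it, while $\ell^\infty(\ell^1)$ does not.

For $\ell^1(\ell^\infty)$, use (2.1) with $r(x)=(x_j+\|x_j^-\|_\infty\mathbf 1)_j$ and $\psi(x)=\|x^-\|$. For $\ell^\infty(\ell^1)$, test (M) on $k$ unit vectors in each of $k^3$ copies of $\ell^1$. The left side is at least $k$, and the expectation is at most $2$.

For general Banach lattices we have proved only the necessity of (M). A description of all lattices with the continuation property remains open.
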